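# Postselected communication over quantum channels at a prescribed conclusive probability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Regula, and Wilde showed that if the receiver may declare a transmission inconclusive, and errors are counted only otherwise, then the entanglement- and nonsignalling-assisted classical capacities of a quantum channel equal its projective mutual information. Their theorem places no limit on how rarely the receiver is conclusive. We determine the optimal nonsignalling-assisted classical and quantum rates of every finite-dimensional channel when, over $n$ uses, the conclusive probability must be at least $2^{-ns}$ and the conditional error at most $\varepsilon2^{-nE}$, for all $s>0$, $E\geq0$, and $\varepsilon\in(0,1)$. The result is accurate to $O(\log n)$ bits and needs no regularisation: it is an optimisation over matrix polynomials, of unrestricted degree, that involves one copy of the Choi operator. We evaluate it in closed form for small $s+E$, for large $s$, for Pauli channels, and for all channels whose projective mutual information is infinite. For entanglement assistance we obtain upper and lower bounds, which for full-rank Choi operators meet beyond an explicit value of $s$.

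## 1. Introduction

With shared entanglement, the classical capacity of a quantum channel $\mathcal N$ is its mutual information $I(\mathcal N)$ [2], and nonsignalling correlations do not raise it [3]. At higher rates the probability of correct decoding falls exponentially, with an exponent that is known exactly [5–7].

Higher rates become meaningful if the receiver can recognise the rare occasions on which decoding works. Building on postselected hypothesis testing [4], Ji, Regula, and Wilde [1] allowed the receiver to abstain and conditioned the error on a conclusive outcome. For postselected entanglement-assisted (pEA) and nonsignalling-assisted (pNA) protocols, they proved that the classical and quantum capacities satisfy

$$C_{\mathsf{pEA}}(\mathcal N)=C_{\mathsf{pNA}}(\mathcal N)=2Q_{\mathsf{pEA}}(\mathcal N)=2Q_{\mathsf{pNA}}(\mathcal N)=I_\Omega(\mathcal N),\tag{1}$$

where $I_\Omega$ is the projective mutual information.

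Eq. (1) does not say how much postselection a given rate requires. For nontrivial erasure, dephasing, and amplitude damping channels it simply returns infinity. The trade-off with the conclusive probability was left open in Ref. [1]. Ji and Regula [8] have since solved its counterpart for the discrimination of two states. For communication, the channel has to be compared with replacement channels in both directions at once, and the reverse comparison is known to give nonadditive quantities in a related problem [9].

Here we determine the trade-off for pNA communication. For every finite-dimensional channel and all $s>0$, $E\geq0$, and $\varepsilon\in(0,1)$, we show that the largest number of bits that $n$ uses can carry, with conclusive probability at least $2^{-ns}$ and conditional error at most $\varepsilon2^{-nE}$, is

$$n\max\{I_\Omega^{s,E}(\mathcal N),0\}+O(\log n).\tag{2}$$

The largest number of qubits is half of this. The quantity $I_\Omega^{s,E}$ arises from the semidefinite program for $I_\Omega$ by relaxing each of its two operator inequalities with a matrix polynomial (Definition 2). No tensor power of the channel appears in it.

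As $s$ runs from $0$ to $\infty$, the rate $I_\Omega^{s,0}$ increases concavely from $I(\mathcal N)$ to $I_\Omega(\mathcal N)$. The conventional capacity and the pNA part of Eq. (1) are thus the two ends of one curve. When the Choi state has smallest eigenvalue $\lambda>0$, the rate in Eq. (1) is reached with conclusive probability $\lambda^n$ by pNA protocols and $(\lambda/d_B^2)^n$ by pEA protocols. At general $s$ we obtain only bounds on the pEA rate.

The converse in Eq. (2) follows from the maximum principle. Achievability combines permutation symmetry with two theorems of complex analysis, due to Poletsky [10] and to Ohsawa and Takegoshi [11]. The latter was previously applied to norms of symmetric tensors by Finski [12].

The paper is organised as follows. Sec. 2 fixes notation and defines $I_\Omega^{s,E}$, and Sec. 3 defines the task. Sec. 4 gives one-shot bounds. Sec. 5 proves Eq. (2) and derives the closed forms, and Sec. 6 concludes. Appendices A–C contain the proofs of two lemmas and the calculation for Pauli channels.

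## 2. Notation

All systems are finite dimensional, and $\log$ is to base two. We write $d_A$ for the dimension of $A$ and $\mathbb B_A$ for its space of operators. The marginals of $G_{RB}$ are $G_R$ and $G_B$, and $G<K$ means that $K-G$ is positive definite.

The Choi operator of a channel $\mathcal N_{A\to B}$ is $J_{RB}:=\sum_{i,j}|i\rangle\langle j|_R\otimes\mathcal N[|i\rangle\langle j|]$, and its Choi state is $J/d_A$. Replacement channels have Choi operators $\mathbb 1_R\otimes\sigma_B$. We assume that $J_B>0$. This loses no generality, because the receiver can restrict the output to the support of $J_B$. We call $\mathcal N$ *nonsingular* if $J>0$ and *singular* otherwise.

The projective mutual information has the expressions [1, Appendix A]

$$I_\Omega(\mathcal N)=\log\inf_{\xi,\,S\geq0}\{\xi: J\leq\xi\,\mathbb 1_R\otimes S_B,\ \ \mathbb 1_R\otimes S_B\leq J\},\tag{3}$$

$$I_\Omega(\mathcal N)=\log\sup_{P,Q\geq0}\left\{\frac{\mathrm{Tr}[JP]}{\mathrm{Tr}[JQ]}:P_B=Q_B\right\}.\tag{4}$$

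By Eq. (3), it is finite exactly when $\mathcal N$ is nonsingular.

Besides the operator norm $\|\cdot\|_\infty$ and the Hilbert–Schmidt norm $\|\cdot\|_2$, we use

$$\|X\|_\flat:=\big\|\mathrm{Tr}_B[XX^\dagger]\big\|_\infty^{1/2},\qquad X\in\mathbb B_{RB}.\tag{5}$$

This is the operator norm of the $d_A\times d_Ad_B^2$ matrix $X^\flat$ with entries $X^\flat_{i,(j,k)}:=X_{(i,j),k}$. Note that $\|J^{1/2}\|_\flat=1$. We also set

$$\mathscr M:=\{P_{RB}:0\leq P\leq\rho_R\otimes\mathbb 1_B\text{ for some state }\rho_R\}.\tag{6}$$

The same notation applies to $R^nB^n$.

**Definition 1 ($\delta$-domination).** Let $\delta>0$, let $G_{RB}\geq0$, and let $\mathscr K$ be a set of positive semidefinite operators on $RB$. We write $G\prec_\delta\mathscr K$ if there is a polynomial $F(z)=\sum_jF_jz^j$ with coefficients in $\mathbb B_{RB}$ such that $F(0)F(0)^\dagger=G$ and, for each $z$ with $|z|=1$,

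$$F(z)F(z)^\dagger<K\ \text{ for some }K\in\mathscr K\qquad\text{or}\qquad\mathrm{Tr}_B[F(z)F(z)^\dagger]<\delta\,\mathbb 1_R.\tag{7}$$

Both the alternative and the operator $K$ may depend on $z$.

A constant polynomial shows that $G<K$ implies $G\prec_\delta\{K\}$. The second alternative in Eq. (7) exempts the Choi operators of maps that succeed with probability below $\delta$ on every input.

**Definition 2 (Constrained projective mutual information).** For $s\geq0$ and $E\in\mathbb R$, let

$$\mathscr S^{s,E}:=\big\{\mathbb 1_R\otimes S_B:S\geq0,\ \ \mathbb 1_R\otimes S_B\prec_{2^{-s}}\{2^EJ\}\big\},\tag{8}$$

$$I_\Omega^{s,E}(\mathcal N):=\log\inf\big\{\xi>0:J\prec_{2^{-s}}\xi\,\mathscr S^{s,E}\big\}.\tag{9}$$

## 3. Postselected communication at a prescribed conclusive probability

We use the protocols of Ref. [1]. A pEA protocol consists of a shared state, an encoding channel for Alice, and a decoding subchannel (a completely positive, trace-nonincreasing map) for Bob. A pNA protocol is a nonsignalling-assisted (NA) superchannel followed by a subchannel on Bob's output. A superchannel is NA if and only if it maps replacement channels to replacement channels [13]. Every pEA protocol is pNA. Applied to $\mathcal N$, a protocol produces a subchannel $\mathcal N'_{M\to\widehat M}$, whose missing trace is the probability that Bob abstains.

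**Definition 3 ($(k,\varepsilon,p)$ protocols).** Let $\varepsilon\in[0,1)$ and $p\in(0,1]$. A protocol with $d_M=d_{\widehat M}=k$ is a $(k,\varepsilon,p)$ quantum protocol over $\mathcal N$ if

$$\mathrm{Tr}\big[\mathcal N'[\psi]\big]\geq p,\qquad\mathrm{Tr}\big[\psi\,\mathcal N'[\psi]\big]\geq(1-\varepsilon)\,\mathrm{Tr}\big[\mathcal N'[\psi]\big]\tag{10}$$

for every pure state $\psi$ of $M$ and a reference system. It is a $(k,\varepsilon,p)$ classical protocol if Eq. (10) holds for the basis states $\psi=|m\rangle\langle m|$.

**Definition 4 (One-shot capacities).** For $\mathscr T\in\{\mathsf{pEA},\mathsf{pNA}\}$, let $C^{\varepsilon,p}_{\mathscr T}(\mathcal N)$ be the supremum of $\log k$ over $(k,\varepsilon,p)$ classical protocols in $\mathscr T$. Define $Q^{\varepsilon,p}_{\mathscr T}(\mathcal N)$ in the same way with quantum protocols.

Taking the supremum over $p>0$ gives the one-shot capacities of Ref. [1].

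**Remark 1 (Note on related work).** Forney's erasure decoding [14] also trades abstentions against errors, but with a conclusive probability that tends to one. Strong converse exponents [6, 7] concern exponentially small probabilities of success, but do not require errors to be rarer than successes. Retrocausal communication [15] has capacity formulas akin to Eq. (1), again without a constraint on the probability of postselection.

## 4. One-shot pEA & pNA capacities

### 4.1. Symmetric protocols

We first adapt the usual symmetrisation of NA codes [3, 16] to a decoder that can abstain.

**Lemma 1 (Symmetric pNA protocols).** *Let $k\geq2$. A pNA $(k,\varepsilon,p)$ classical protocol over $\mathcal N$ exists if and only if there are $P,Q\geq0$ with*

$$P+Q\in\mathscr M,\quad Q_B=(k-1)P_B,\quad\mathrm{Tr}[J(P+Q)]\geq p,\quad\mathrm{Tr}[JQ]\leq\varepsilon\,\mathrm{Tr}[J(P+Q)].\tag{11}$$

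*If $k=d^2$, this is also equivalent to the existence of a pNA $(d,\varepsilon,p)$ quantum protocol.*

*Proof.* Record abstention as an outcome $\perp$. A pNA classical protocol is then an NA superchannel with input $m\in\{1,\dots,k\}$ and output $m'\in\{1,\dots,k,\perp\}$. For each $m$ it is a measurement on channels. Such measurements correspond exactly to operators $\Lambda_{m'|m}\geq0$ with $\sum_{m'}\Lambda_{m'|m}=\rho_m\otimes\mathbb 1_B$ for a state $\rho_m$, the probability of $m'$ being $\mathrm{Tr}[J\Lambda_{m'|m}]$ [17]. Replacement channels are preserved if and only if $(\Lambda_{m'|m})_B$ does not depend on $m$.

Given a protocol, the operators $P=\frac1k\sum_m\Lambda_{m|m}$ and $Q=\frac1k\sum_m\sum_{m'\notin\{m,\perp\}}\Lambda_{m'|m}$ satisfy Eq. (11). Conversely, given Eq. (11) with $P+Q\leq\rho\otimes\mathbb 1$, assign $P$ to the correct message, $Q/(k-1)$ to each wrong message, and $\rho\otimes\mathbb 1-P-Q$ to $\perp$.

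Super-dense coding turns a $(d,\varepsilon,p)$ quantum protocol into a $(d^2,\varepsilon,p)$ classical protocol, as in Ref. [1], since Eq. (10) holds for the Bell states. In the other direction, teleport through the symmetric classical protocol. The resulting subchannel is a nonnegative combination of unitary channels, with total weight $\mathrm{Tr}[J(P+Q)]$ and weight $\mathrm{Tr}[JP]$ on the identity. It therefore satisfies Eq. (10). ∎

### 4.2. Bounds in terms of a semidefinite program

For $\mu>0$ and $b\geq0$, define

$$\mathrm{Succ}(\mathcal N;\mu,b):=\max_{P,Q\in\mathscr M}\big\{\mathrm{Tr}[JP]:\mu P_B\leq Q_B,\ \ \mathrm{Tr}[JQ]\leq b\big\}.\tag{12}$$

Tensor products of feasible pairs are feasible, so

$$\mathrm{Succ}(\mathcal N_1\otimes\mathcal N_2;\mu_1\mu_2,b_1b_2)\geq\mathrm{Succ}(\mathcal N_1;\mu_1,b_1)\,\mathrm{Succ}(\mathcal N_2;\mu_2,b_2).\tag{13}$$

**Proposition 1 (One-shot pNA bounds).** *Let $k\geq2$.*

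(i) *If a pNA $(k,\varepsilon,p)$ classical protocol over $\mathcal N$ exists, then $\mathrm{Succ}(\mathcal N;k-1,\varepsilon p)\geq(1-\varepsilon)p$.*

(ii) *If $\mathrm{Succ}(\mathcal N;\mu,3\varepsilon p)\geq3p$ for some $\mu\geq k-1$, then such a protocol exists.*

*Proof.* For (i), scale the pair in Eq. (11) down until $\mathrm{Tr}[J(P+Q)]=p$.

For (ii), take an optimal pair in Eq. (12), with $P\leq\rho\otimes\mathbb 1$ and $Q\leq\rho'\otimes\mathbb 1$. The operator $\Delta_B:=Q_B/(k-1)-P_B$ satisfies $0\leq\Delta\leq\mathbb 1$. Put $P':=P+\rho'\otimes\Delta$, a padding step also used in Ref. [7]. Then $(k-1)P'_B=Q_B$ and $P'+Q\leq(\rho+2\rho')\otimes\mathbb 1$. Hence $(P'/3,Q/3)$ satisfies Eq. (11). ∎

**Lemma 2 (Dual solutions).** *Let $\mu,b>0$ and $a:=\mathrm{Succ}(\mathcal N^{\otimes n};\mu,b)$. There are permutation-invariant operators $S\geq0$ on $B^n$ and $Z_1,Z_2\geq0$ on $R^nB^n$ such that*

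$$J^{\otimes n}\leq\mu\,\mathbb 1\otimes S+Z_1,\qquad\mathbb 1\otimes S\leq\frac ab\,J^{\otimes n}+Z_2,\qquad\mathrm{Tr}_{B^n}[Z_i]\leq a\mathbb 1\quad(i=1,2).\tag{14}$$

*Proof.* Suitable small multiples of the identity satisfy both constraints in Eq. (12) strictly. By Slater's theorem, there are multipliers $S\geq0$ and $\lambda\geq0$ with

$$a=\lambda b+\max_{P\in\mathscr M}\mathrm{Tr}\big[(J^{\otimes n}-\mu\mathbb 1\otimes S)P\big]+\max_{Q\in\mathscr M}\mathrm{Tr}\big[(\mathbb 1\otimes S-\lambda J^{\otimes n})Q\big].$$

The three terms are nonnegative, so each is at most $a$. For Hermitian $G$, semidefinite duality as in Ref. [18] gives

$$\max_{P\in\mathscr M}\mathrm{Tr}[GP]=\min\{\|\mathrm{Tr}_{B^n}[Z]\|_\infty:Z\geq0,\ Z\geq G\}.$$

This yields Eq. (14). Averaging over permutations preserves it. ∎

### 4.3. From pNA to pEA protocols

The teleportation-based scheme of Ref. [1] can imitate any symmetric pNA protocol. We keep track of its conclusive probability.

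**Proposition 2 (Cost of using entanglement only).** *For every channel $\mathcal N_{A\to B}$, we have $C^{\varepsilon,p}_{\mathsf{pNA}}(\mathcal N)\leq C^{\varepsilon,p/d_B^2}_{\mathsf{pEA}}(\mathcal N)$, and likewise for the quantum capacities.*

*Proof.* Take $P,Q$ as in Eq. (11). Let $O_{B'B}$ be a pure state purifying $P_B/\mathrm{Tr}[P]$, with $d_{B'}=d_B$. Both $P/\mathrm{Tr}[P]$ and $Q/((k-1)\mathrm{Tr}[P])$ extend this marginal, so they are obtained from $O$ by channels $\mathcal P$ and $\mathcal Q$ from $B'$ to $R$. Let $\overline{\mathcal P}$ and $\overline{\mathcal Q}$ be the channels from $A'\cong B'$ to $A$ with the complex-conjugate Kraus operators.

Alice and Bob share a uniformly random message $m'$ and a maximally entangled state on $A'B'$. To send $m$, Alice applies $\overline{\mathcal P}$ if $m=m'$ and $\overline{\mathcal Q}$ otherwise. Bob measures $\{O,\mathbb 1-O\}$, outputs $m'$ on the first outcome, and abstains on the second. By the transpose trick, for every $m$ he is correct with probability $\eta\mathrm{Tr}[JP]$ and wrong with probability $\eta\mathrm{Tr}[JQ]$, where $\eta:=1/(kd_B\mathrm{Tr}[P])$. Since $kP_B=P_B+Q_B\leq\mathbb 1_B$, we have $\eta\geq d_B^{-2}$. The quantum case follows by teleportation, as in Lemma 1. ∎

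## 5. Asymptotic pEA & pNA capacities

By Proposition 1, the task is to find the exponential behaviour of Eq. (12) on $\mathcal N^{\otimes n}$. We first put Definition 2 in a form suited to this.

### 5.1. Gauges and their envelopes

Call $g:\mathbb B_{RB}\to[0,\infty)$ a *$c$-regular gauge* if, for all $X,Y\in\mathbb B_{RB}$, $z\in\mathbb C$, and $\tau\in(0,1]$,

$$g(zX)=|z|g(X),\qquad\frac{\|X\|_2}c\leq g(X)\leq c\|X\|_2,\qquad g(X+Y)\leq(1+\tau)g(X)+\frac c\tau\|Y\|_2.\tag{15}$$

Such a function is continuous but need not be convex. Its *envelope* is

$$\widehat g(X):=\inf\Big\{\max_{|z|=1}g(F(z)):F\text{ a polynomial},\ F(0)=X\Big\}.\tag{16}$$

Clearly $\widehat g\leq g$. The envelope is again $c$-regular. Indeed, homogeneity follows by scaling $F$, the lower bound holds because $F(0)$ is the mean of $F$ over the circle, and the last inequality follows by replacing $F$ with $F+Y$. The same replacement shows that $\widehat g$ inherits any Lipschitz constant of $g$.

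For $r,u\in\mathbb R$, define in turn

$$g_1(X):=\min\big\{\|X\|_\flat,\ 2^{-u/2}\|J^{-1/2}X\|_\infty\big\},\tag{17}$$

$$\gamma(X):=\inf_{T\in\mathbb B_B}\big\{\widehat g_1(\mathbb 1\otimes T):XX^\dagger\leq\mathbb 1\otimes TT^\dagger\big\},\tag{18}$$

$$g_2(X):=\min\big\{\|X\|_\flat,\ 2^{-r/2}\gamma(X)\big\},\tag{19}$$

$$\Xi(r,u):=2\log\widehat g_2(J^{1/2}).\tag{20}$$

If $\mathcal N$ is singular, the second entry in Eq. (17) is omitted, so that $\Xi$ does not depend on $u$. The functions $g_1,\gamma,g_2$ and their envelopes are unchanged when $X$ is multiplied on the right by a unitary. In particular, one may take $T\geq0$ in Eq. (18).

**Lemma 3 (Characterisation of $I_\Omega^{s,E}$).** *The functions $g_1$ and $g_2$ are $c$-regular gauges, with $c$ depending only on $\mathcal N$ and on a bound for $|r|$ and $|u|$. The function $\Xi$ is nonpositive, continuous, and nonincreasing in each argument. For all $s\geq0$ and $E\in\mathbb R$,*

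$$I_\Omega^{s,E}(\mathcal N)=\max\{r\in\mathbb R:\Xi(r,s+E)\geq-s\}.\tag{21}$$

*Proof.* As a minimum of at most two norms, $g_1$ is Lipschitz and regular. Hence so is $\widehat g_1$, say with constant $c_1$. The function $\gamma$ is homogeneous. It is bounded below by $\|X\|_2/c_1$, since every feasible $T$ has $\|\mathbb 1\otimes T\|_2\geq\|X\|_2$. The choice $T=\|X\|_2\mathbb 1$ bounds it above.

Suppose that $XX^\dagger\leq\mathbb 1\otimes T^2$ with $T\geq0$, and put $y:=\|Y\|_2$. Then

$$(X+Y)(X+Y)^\dagger\leq(1+\tau)\Big(XX^\dagger+\frac{YY^\dagger}\tau\Big)\leq(1+\tau)\,\mathbb 1\otimes\Big(T+\frac y{\sqrt\tau}\mathbb 1\Big)^2.$$

Consequently $\gamma(X+Y)\leq\sqrt{1+\tau}\,\big(\gamma(X)+c_1y\sqrt{d_Ad_B/\tau}\big)$. Thus $\gamma$ is regular, and so is $g_2$.

Increasing $r$ or $u$ by $t\geq0$ multiplies $g_2$ pointwise by a factor in $[2^{-t/2},1]$. This gives monotonicity and continuity. Since $\|J^{1/2}\|_\flat=1$, we have $\Xi\leq0$. For fixed $u$, we have $\Xi\to-\infty$ as $r\to\infty$. For sufficiently negative $r$, the function $g_2$ is the norm $\|\cdot\|_\flat$, which is its own envelope, so $\Xi=0$. The maximum in Eq. (21) therefore exists.

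Now put $\delta=2^{-s}$ and $u=s+E$. The inequality $g_1(X)<\sqrt\delta$ says that $XX^\dagger<2^EJ$ or $\mathrm{Tr}_B[XX^\dagger]<\delta\mathbb 1$, where the first alternative is impossible for singular $J$. Hence $\mathbb 1\otimes S\in\mathscr S^{s,E}$ if and only if $\widehat g_1(\mathbb 1\otimes S^{1/2})<\sqrt\delta$.

It follows that $2^{-r/2}\gamma(X)<\sqrt\delta$ if and only if $XX^\dagger\leq2^r\mathbb 1\otimes S$ for some $\mathbb 1\otimes S\in\mathscr S^{s,E}$. By continuity of $\widehat g_1$, this operator inequality can be made strict by adding a small multiple of the identity to $S$. Therefore $J\prec_\delta2^r\mathscr S^{s,E}$ if and only if $\Xi(r,u)<-s$, which proves Eq. (21). ∎

Two further lemmas connect operators on $n$ copies with functions on one copy. The first is a version for complex measures of the de Finetti reductions used for states and channels [19, 20].

**Lemma 4 (Decomposition into tensor powers).** *Let $\|\cdot\|$ be $\|\cdot\|_\infty$ or $\|\cdot\|_\flat$, and let $m:=d_Ad_B^2$. Every permutation-invariant $W\in\mathbb B_{R^nB^n}$ can be written as $W=\int X^{\otimes n}\,d\nu(X)$, where $\nu$ is a complex measure on $\{X\in\mathbb B_{RB}:\|X\|\leq1\}$ of total variation at most $(n+1)^{m^2/2}\|W\|$.*

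*Proof.* See Appendix A. ∎

The second is a quantitative form of the asymptotic extension theorems of complex geometry [12, 21].

**Lemma 5 (Extension of polynomials).** *Let $g$ be a $c$-regular gauge, let $\ell:=\dim\mathbb B_{RB}$, and let $L\subseteq\mathbb B_{RB}$ be a nonzero complex subspace. Let $f$ be a holomorphic homogeneous polynomial of degree $n\geq1$ on $L$ with $|f|\leq\widehat g^{\,n}$. Then $f$ extends to such a polynomial $f'$ on $\mathbb B_{RB}$ with $|f'|\leq c'(n+1)^{3\ell}g^n$, where $c'$ depends only on $c$ and $\ell$.*

*Proof.* See Appendix B. ∎

### 5.2. The exponent of the semidefinite program

**Proposition 3 (Exponent of $\mathrm{Succ}$).** *For every channel $\mathcal N$, all $r,u\in\mathbb R$, and all $n\geq1$,*

$$(n+1)^{-\kappa}\,2^{n\Xi(r,u)}\leq\mathrm{Succ}(\mathcal N^{\otimes n};2^{nr},2^{-nu})\leq2^{n\Xi(r,u)},\tag{22}$$

*where $\kappa$ depends only on $\mathcal N$ and on a bound for $|r|$ and $|u|$. If $\mathcal N$ is singular, the lower bound holds with $2^{-nu}$ replaced by $0$.*

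*Proof.* We begin with the upper bound. For $G\geq0$ on $R^nB^n$, let

$$v_G(X):=\|G^{1/2}X^{\otimes n}\|_2^{1/n}=\big(\mathrm{Tr}[G(XX^\dagger)^{\otimes n}]\big)^{1/(2n)}.$$

If $F$ is a polynomial, then so is $G^{1/2}F(z)^{\otimes n}$, and hence $v_G(F(0))\leq\max_{|z|=1}v_G(F(z))$. So $v_G\leq g$ implies $v_G\leq\widehat g$.

Let $(P,Q)$ be feasible. Since $P,Q\in\mathscr M$, both $v_P$ and $v_Q$ are at most $\|\cdot\|_\flat$. If $J>0$, then $XX^\dagger\leq\|J^{-1/2}X\|_\infty^2J$, which gives $v_Q(X)\leq2^{-u/2}\|J^{-1/2}X\|_\infty$. Thus $v_Q\leq g_1$, and so $v_Q\leq\widehat g_1$.

If $XX^\dagger\leq\mathbb 1\otimes TT^\dagger$, the constraint on the marginals gives

$$v_P(X)\leq v_P(\mathbb 1\otimes T)\leq2^{-r/2}v_Q(\mathbb 1\otimes T)\leq2^{-r/2}\widehat g_1(\mathbb 1\otimes T).$$

Thus $v_P\leq g_2$, and so $v_P\leq\widehat g_2$. Evaluating at $J^{1/2}$ proves the upper bound.

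For the lower bound, assume until Step 4 that $\mathcal N$ is nonsingular or that $u=0$. Write $a$ for the middle term of Eq. (22). Let $\theta\geq1$ bound both the factor in Lemma 4 and the factor in Lemma 5 for $g_1$ and $g_2$. It can be chosen polynomial in $n$. A homogeneous polynomial $f$ of degree $n$ determines a unique linear functional on permutation-invariant operators, with $\langle f,X^{\otimes n}\rangle=f(X)$.

*Step 1: square roots of the dual solution.* We use Douglas's factorisation [22]; splittings of square roots also appear in recent work on channel discrimination [23]. If $0\leq G\leq G_1+G_2$ with $G_i\geq0$, then

$$G^{1/2}=G_1^{1/2}D_1+G_2^{1/2}D_2,\qquad D_i:=G_i^{1/2}(G_1+G_2)^{-1}G^{1/2},$$

with the inverse taken on the support. The $D_i$ are contractions, and they are permutation invariant if $G$, $G_1$, and $G_2$ are. Applying this to Eq. (14), with $T_n:=S^{1/2}$, gives

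$$(J^{1/2})^{\otimes n}=2^{nr/2}(\mathbb 1\otimes T_n)V_1+Y_1,\tag{23}$$

$$\mathbb 1\otimes T_n=\sqrt a\,(2^{u/2}J^{1/2})^{\otimes n}V_2+Y_2.\tag{24}$$

All these operators are permutation invariant, $\|V_i\|_\infty\leq1$, and $\|Y_i\|_\flat\leq\sqrt a$.

*Step 2: a bound on $T_n$.* We claim that every homogeneous polynomial $\phi$ of degree $n$ on $\mathbb B_B$ satisfies

$$|\phi(T)|\leq\widehat g_1(\mathbb 1\otimes T)^n\ \text{ for all }T\quad\Longrightarrow\quad|\langle\phi,T_n\rangle|\leq2\theta^2\sqrt a.\tag{25}$$

For every contraction $V\in\mathbb B_{RB}$ we have $g_1(2^{u/2}J^{1/2}V)\leq1$. This follows from the second entry of Eq. (17) if $J>0$, and from the first entry if $u=0$. Also $g_1\leq\|\cdot\|_\flat$. Applying Lemma 4 to $V_2$ and $Y_2$ in Eq. (24), we therefore get

$$\mathbb 1\otimes T_n=\int X^{\otimes n}\,d\nu(X),$$

where $\nu$ is supported on $\{g_1\leq1\}$ and has total variation at most $2\theta\sqrt a$.

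Regard $\phi$ as a polynomial on the subspace $\mathbb 1_R\otimes\mathbb B_B$. Lemma 5 extends it to $\phi'$ with $|\phi'|\leq\theta g_1^n$. Since $T_n$ is a linear combination of tensor powers $T^{\otimes n}$,

$$\langle\phi,T_n\rangle=\langle\phi',\mathbb 1\otimes T_n\rangle=\int\phi'\,d\nu.$$

This proves Eq. (25).

*Step 3: a bound on $J^{1/2}$.* Apply Lemma 5 to the polynomial $zJ^{1/2}\mapsto z^n\widehat g_2(J^{1/2})^n$ on the line through $J^{1/2}$. We obtain a homogeneous polynomial $f$ on $\mathbb B_{RB}$ with $f(J^{1/2})=2^{n\Xi(r,u)/2}$ and $|f|\leq\theta g_2^n$.

We pair $f$ with the two terms of Eq. (23). Since $g_2\leq\|\cdot\|_\flat$, Lemma 4 gives $|\langle f,Y_1\rangle|\leq\theta^2\sqrt a$. For the other term, fix a contraction $V\in\mathbb B_{RB}$ and put $\phi_V(T):=2^{nr/2}f((\mathbb 1\otimes T)V)$. By Eqs. (18) and (19),

$$|\phi_V(T)|\leq\theta\,\gamma\big((\mathbb 1\otimes T)V\big)^n\leq\theta\,\widehat g_1(\mathbb 1\otimes T)^n.$$

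Linearity and Eq. (25) then give

$$2^{nr/2}\big|\langle f,(\mathbb 1\otimes T_n)V^{\otimes n}\rangle\big|=|\langle\phi_V,T_n\rangle|\leq2\theta^3\sqrt a.$$

Decomposing $V_1$ by Lemma 4 costs another factor $\theta$. Altogether $2^{n\Xi(r,u)/2}\leq3\theta^4\sqrt a$, which is the lower bound in Eq. (22).

*Step 4: singular channels.* Let $|w\rangle$ be a unit vector in the kernel of $J$. Put $Q:=|w\rangle\langle w|/d_A$ and $P:=\min\{1,2^{-r}\}\,\mathbb 1_R\otimes Q_B/d_A$. This pair is feasible for $\mathrm{Succ}(\mathcal N;2^r,0)$. Since $J_B>0$, its value $\mathrm{Tr}[JP]$ is positive, uniformly for bounded $r$. By Eq. (13),

$$\mathrm{Succ}(\mathcal N^{\otimes n};2^{nr},0)\geq\mathrm{Tr}[JP]\;\mathrm{Succ}(\mathcal N^{\otimes(n-1)};2^{(n-1)r},1),$$

where the last factor is $1$ if $n=1$. The case $u=0$ proved above now gives the claim, because $\Xi$ is nonpositive and independent of $u$. ∎

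### 5.3. The capacity theorem

**Theorem 1 (pNA capacities at a prescribed conclusive probability).** *Let $\mathcal N_{A\to B}$ be a finite-dimensional quantum channel, and fix $s>0$, $E\geq0$, and $\varepsilon\in(0,1)$. Put $p_n:=2^{-ns}$ and $\varepsilon_n:=\varepsilon2^{-nE}$. Then, as $n\to\infty$,*

$$\begin{aligned}C^{\varepsilon_n,p_n}_{\mathsf{pNA}}(\mathcal N^{\otimes n})&=n\max\{I_\Omega^{s,E}(\mathcal N),0\}+O(\log n),\\2Q^{\varepsilon_n,p_n}_{\mathsf{pNA}}(\mathcal N^{\otimes n})&=n\max\{I_\Omega^{s,E}(\mathcal N),0\}+O(\log n).\end{aligned}\tag{26}$$

*The function $(s,E)\mapsto I_\Omega^{s,E}(\mathcal N)$ is finite and concave. If $\mathcal N$ is singular, it does not depend on $E$, and Eq. (26) also holds with $\varepsilon_n=0$.*

*Proof.* Eqs. (13) and (22) show that $\Xi$ is midpoint concave. Being continuous, it is concave. By Eq. (21), $I_\Omega^{s,E}$ is then finite and concave on $[0,\infty)\times\mathbb R$, and therefore locally Lipschitz where $s>0$. For singular $\mathcal N$ it is independent of $E$, because $\Xi$ is independent of $u$.

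For the converse, take a pNA $(k,\varepsilon_n,p_n)$ classical protocol with $k\geq2$, and put $r:=\frac1n\log(k-1)$. Propositions 1(i) and 3 give

$$(1-\varepsilon)2^{-ns}\leq\mathrm{Succ}(\mathcal N^{\otimes n};2^{nr},2^{-n(s+E)})\leq2^{n\Xi(r,s+E)}.$$

With $\eta:=-\frac1n\log(1-\varepsilon)$, Eq. (21) yields $r\leq I_\Omega^{s+\eta,E-\eta}=I_\Omega^{s,E}+O(1/n)$. Hence $\log k\leq n\max\{I_\Omega^{s,E},0\}+O(1)$. By Lemma 1, twice the quantum capacity obeys the same bound.

For achievability, assume $I_\Omega^{s,E}>0$, since otherwise $k=1$ suffices. Choose $\kappa$ so that Eq. (22) holds on a neighbourhood of $(I_\Omega^{s,E},s+E)$. Define $s_n$ and $E_n$ by

$$(n+1)^{-\kappa}2^{-ns_n}=3p_n,\qquad2^{-n(s_n+E_n)}=3\varepsilon_np_n.$$

They differ from $s$ and $E$ by $O(\frac{\log n}n)$, so $r_n:=I_\Omega^{s_n,E_n}=I_\Omega^{s,E}+O(\frac{\log n}n)$. For large $n$, Eqs. (21) and (22) give

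$$\mathrm{Succ}(\mathcal N^{\otimes n};2^{nr_n},3\varepsilon_np_n)\geq3p_n.$$

By Proposition 1(ii), there is a pNA $(d^2,\varepsilon_n,p_n)$ classical protocol with $d=\lfloor2^{nr_n/2}\rfloor$. By Lemma 1, there is also a pNA $(d,\varepsilon_n,p_n)$ quantum protocol. If $\mathcal N$ is singular, Proposition 3 allows us to replace $3\varepsilon_np_n$ by $0$ in the last display, and the protocols have zero conditional error. ∎

**Remark 2 (Strong converse and lower-order terms).** The leading term of Eq. (26) does not depend on $\varepsilon$. At rates above $I_\Omega^{s,0}$, a conclusive probability of at least $2^{-ns}$ therefore forces the conditional error to tend to one. Moreover, no term of order $\sqrt n$ appears for any $s>0$.

**Remark 3 (Nature of the formula).** Definition 2 involves only operators on $RB$, but the degrees of the polynomials are unrestricted, so it is not a finite-dimensional program. Any admissible choice of polynomials certifies an upper bound on $I_\Omega^{s,E}$. In the other direction, Eq. (22) shows that the semidefinite program at blocklength $n$ approximates $\Xi$ from below to within $O(\frac{\log n}n)$.

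### 5.4. Closed forms and entanglement assistance

Let $\widetilde I_\alpha(\mathcal N)$ denote the sandwiched Rényi mutual information of the channel [5], and set

$$I_{\rm sc}^s(\mathcal N):=\inf_{\alpha>1}\Big\{\widetilde I_\alpha(\mathcal N)+\frac\alpha{\alpha-1}s\Big\}.\tag{27}$$

This tends to $I(\mathcal N)$ as $s\to0$, because $\widetilde I_\alpha$ decreases to $I$ as $\alpha\downarrow1$ [5].

Let $E_0(\mathcal N):=\liminf_n-\frac1n\log e_n$, where $e_n$ is the least average error of a conventional NA code that sends one bit over $\mathcal N^{\otimes n}$. Unless $\mathcal N$ is a replacement channel, a repetition code shows that $E_0(\mathcal N)>0$.

**Proposition 4 (Closed forms).** *Let $s,E\geq0$. Then:*

(i) *$I_\Omega^{s,E}(\mathcal N)\leq\min\{I_{\rm sc}^s(\mathcal N),\,I_\Omega(\mathcal N)-E\}$.*

(ii) *If $\mathcal N$ is singular, or if $s+E\leq E_0(\mathcal N)$, then $I_\Omega^{s,E}(\mathcal N)=I_{\rm sc}^s(\mathcal N)$.*

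(iii) *If the Choi state has smallest eigenvalue $\lambda>0$ and $s\geq\log(1/\lambda)$, then $I_\Omega^{s,E}(\mathcal N)=I_\Omega(\mathcal N)-E$.*

*Proof.* For $b=1$ one may take $Q=\rho\otimes\mathbb 1$ in Eq. (12), so

$$\mathrm{Succ}(\mathcal N;\mu,1)=\max\{\mathrm{Tr}[JP]:P\in\mathscr M,\ \mu P_B\leq\mathbb 1\}.$$

This is the meta-converse program. Its exponent at rate $r\geq0$ is $\sup_{\alpha\geq1}\frac{\alpha-1}\alpha(r-\widetilde I_\alpha(\mathcal N))$ [7, Corollary 2]. By Eq. (22) this exponent equals $-\Xi(r,0)$, and therefore

$$\max\{r:\Xi(r,0)\geq-s\}=I_{\rm sc}^s(\mathcal N).$$

The first bound in (i) follows from $\Xi(r,s+E)\leq\Xi(r,0)$. For the second, we may assume $J>0$. Let $(\xi,S)$ be feasible in Eq. (3), and let $0<t<1$. Constant polynomials show that $t2^E\mathbb 1\otimes S\in\mathscr S^{s,E}$ and that $J\prec_{2^{-s}}t^{-2}2^{-E}\xi\,\mathscr S^{s,E}$. Now let $t\to1$.

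For (ii), it suffices to show that $\Xi(r,u)=\Xi(r,0)$ for $u=s+E$. This holds by definition if $\mathcal N$ is singular. Otherwise, symmetrise an optimal one-bit NA code as in Lemma 1. This gives $Q\in\mathscr M$ with $Q_{B^n}=\mathbb 1/2$ and $\mathrm{Tr}[J^{\otimes n}Q]=e_n$. If $P$ is feasible for the meta-converse program, then $(P/2,Q)$ is feasible in Eq. (12) for every $b\geq e_n$. Hence $\Xi(r,u)\geq\Xi(r,0)$ for $u<E_0$, and by continuity for $u\leq E_0$.

For (iii), take a feasible pair in Eq. (4) with ratio $\xi$. Rescale its members separately so that $\mathrm{Tr}[JP]=2^{-s}$ and $\mathrm{Tr}[JQ]=2^{-s-E}$. Then $Q_B=2^{-E}\xi P_B$. Since $J\geq d_A\lambda\mathbb 1$, both operators have trace at most $1/d_A$, so both belong to $\mathscr M$. Eq. (22) with $n=1$ gives $\Xi(\log\xi-E,s+E)\geq-s$. Taking the supremum over $\xi$ and using (i) completes the proof. ∎

The quantity $I_{\rm sc}^s$ is the highest rate at which a conventional NA code can succeed with exponent $s$. Part (ii) says that, under its hypotheses, Bob can also recognise his successes at no cost in rate. For singular channels, where Eq. (1) is infinite, he can do so without error at every $s>0$.

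**Corollary 1 (pEA capacities).** *In the setting of Theorem 1, suppose that $s':=s-2\log d_B>0$. Then*

$$n\max\{I_\Omega^{s',E}(\mathcal N),0\}-O(\log n)\leq C^{\varepsilon_n,p_n}_{\mathsf{pEA}}(\mathcal N^{\otimes n})\leq n\max\{I_\Omega^{s,E}(\mathcal N),0\}+O(1),$$

*and the same bounds hold for twice the quantum capacity. The upper bound is valid for all $s>0$. If the Choi state has smallest eigenvalue $\lambda>0$ and $s'\geq\log(1/\lambda)$, both leading terms equal $n\max\{I_\Omega(\mathcal N)-E,0\}$.*

*Proof.* The upper bound is the converse in the proof of Theorem 1. For the lower bound, apply Proposition 2 to $\mathcal N^{\otimes n}$ and use Theorem 1 at $s'$. The last claim is Proposition 4(iii). ∎

**Remark 4 (Pauli channels and tightness of Proposition 4).** Let $\mathcal N$ apply the $d^2$ Heisenberg–Weyl operators with probabilities $q_i>0$. (If some $q_i=0$, Proposition 4(ii) applies.) Appendix C shows that

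$$I_\Omega^{s,E}(\mathcal N)=\max_{t:\,D(t\|q)\leq s}\big\{s-D(t\|q)-H(t)\big\}+\max_{t'}\min\big\{H(t'),\ H(t')+D(t'\|q)-s-E\big\},\tag{28}$$

where $t,t'$ are probability distributions, $H$ is the Shannon entropy, and $D$ is the relative entropy.

For $E=0$, the two terms are at most $s+\log q_{\max}$ and $-s-\log q_{\min}$. These bounds are attained for large $s$, so they add up to $I_\Omega(\mathcal N)$. If $q_{\min}$ occurs only once, the second bound is attained only for $s\geq\log(1/q_{\min})$. Since $\lambda=q_{\min}$, the threshold in Proposition 4(iii) cannot be lowered in general.

## 6. Conclusion

We determined the trade-off between rate, conditional error exponent, and conclusive exponent in pNA communication over every finite-dimensional quantum channel. For every positive conclusive exponent, Theorem 1 gives the classical and quantum capacities to within $O(\log n)$ bits in terms of the single-copy quantity $I_\Omega^{s,E}$. At $E=0$ the resulting curve joins the mutual information to the projective mutual information, and for nonsingular channels it reaches the latter at a finite exponent.

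Two questions are not settled here. For pEA protocols below the threshold of Corollary 1, we have only bounds. We also do not know whether $I_\Omega^{s,E}$ can be written as a convex or finite-dimensional program for general channels.

## Appendix A. Proof of Lemma 4

Pad $X$ (for $\|\cdot\|_\infty$) or $X^\flat$ (for $\|\cdot\|_\flat$) with zeros to an $m\times m$ matrix. Applying this linear map to each tensor factor turns $W$ into a permutation-invariant operator $W'$ on $(\mathbb C^m)^{\otimes n}$ with $\|W'\|_\infty=\|W\|$.

By Schur–Weyl duality, $W'=\bigoplus_jW_j\otimes\mathbb 1$ and $U^{\otimes n}=\bigoplus_jU_j\otimes\mathbb 1$. Here the maps $U\mapsto U_j$ are inequivalent irreducible representations of the unitary group, of dimensions $d_j$. Define $w(U):=\sum_jd_j\mathrm{Tr}[W_jU_j^\dagger]$. Schur orthogonality for the Haar probability measure gives

$$W'=\int w(U)\,U^{\otimes n}\,dU,\qquad\int|w(U)|^2\,dU=\sum_jd_j\|W_j\|_2^2\leq\|W\|^2\sum_jd_j^2.$$

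The last sum is the dimension of the space of permutation-invariant operators, which is $\binom{n+m^2-1}n\leq(n+1)^{m^2}$. Hence $\int|w|\,dU\leq(n+1)^{m^2/2}\|W\|$.

Finally, delete the padding and undo the reshaping in each tensor factor. This sends $W'$ to $W$, and it sends each $U$ to an operator $X$ with $\|X\|\leq1$. Take $\nu$ to be the image of $w(U)\,dU$ under this map. ∎

## Appendix B. Proof of Lemma 5

We identify $\mathbb B_{RB}$ with $\mathbb C^\ell$ and use the following two results.

- **Poletsky's theorem [10].** Let $g:\mathbb C^\ell\to[0,\infty)$ be continuous. Let $g^*(X)$ be the infimum of the mean of $g\circ F$ over the unit circle, taken over all maps $F$ that are holomorphic near the closed unit disc and have $F(0)=X$. Then $g^*$ is plurisubharmonic.
- **The Ohsawa–Takegoshi theorem [11].** Let $\mathcal U\subset\mathbb C^\ell$ be a bounded pseudoconvex domain, and let $H$ be a complex hyperplane. Every square-integrable holomorphic function $f$ on $\mathcal U\cap H$ has a holomorphic extension $h$ to $\mathcal U$ with $\int_{\mathcal U}|h|^2\leq C\int_{\mathcal U\cap H}|f|^2$. The constant $C$ depends only on $\ell$ and on a bound for the diameter of $\mathcal U$.

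We first show that $\widehat g=g^*$. The inequality $g^*\leq\widehat g$ is immediate. For the other direction, take a map $F$ as in Poletsky's theorem, fix $\eta>0$, and put $w:=g\circ F+\eta$ on the circle. Trigonometric polynomials are dense in the continuous functions, so there is a polynomial $\chi$ with $|\mathrm{Re}\,\chi-\ln w|\leq\eta$ on the circle.

The map $F_1:=\exp(\chi(0)-\chi)F$ has $F_1(0)=X$. Write $\mathbb E$ for the mean over the circle. By homogeneity and Jensen's inequality, for $|z|=1$,

$$g(F_1(z))\leq\exp\big(2\eta+\mathbb E[\ln w]\big)\leq\exp(2\eta)\,\big(\mathbb E[g\circ F]+\eta\big).$$

The Taylor polynomials of $F_1$ converge uniformly on the closed disc, so the right-hand side bounds $\widehat g(X)$. Letting $\eta\to0$ and optimising over $F$ gives $\widehat g\leq g^*$.

Thus $\widehat g$ is continuous and plurisubharmonic, and $\mathcal U:=\{\widehat g<1\}$ is a pseudoconvex domain. It lies in the ball of radius $c$ and is mapped into itself by scalars of modulus at most one. The same is true of its intersection with any subspace.

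We have $|f|\leq1$ on $\mathcal U\cap L$. Apply the Ohsawa–Takegoshi theorem along a chain of subspaces from $L$ to $\mathbb C^\ell$, each a hyperplane in the next. This gives a holomorphic extension $h$ with $\int_{\mathcal U}|h|^2\leq C_1$, where $C_1$ depends only on $c$ and $\ell$. Its Taylor term of degree $n$ is the polynomial

$$f'(X)=\mathbb E\big[z^{-n}h(zX)\big].$$

It agrees with $f$ on $L$. Since $\mathcal U$ is rotation invariant, $\int_{\mathcal U}|f'|^2\leq C_1$ as well.

It remains to pass to a pointwise bound. Let $\tau:=1/(n+1)$, and suppose that $\widehat g(X)=1-\tau$. If $\|Y\|_2<\tau^3/c$, then Eq. (15) for $\widehat g$ gives

$$\widehat g(X+Y)<(1+\tau)(1-\tau)+\tau^2=1.$$

So $\mathcal U$ contains the ball of radius $\tau^3/c$ about $X$. The mean-value inequality on this ball gives

$$|f'(X)|^2\leq C_1\,\ell!\,\pi^{-\ell}(c/\tau^3)^{2\ell}.$$

Since $\widehat g(X)^n=(1-\tau)^n\geq1/3$, we obtain $|f'(X)|\leq c'(n+1)^{3\ell}\,\widehat g(X)^n$. By homogeneity this holds for all $X$, and $\widehat g\leq g$ completes the proof. ∎

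## Appendix C. Pauli channels

For the channel of Remark 4, $J^{\otimes n}=d^n\sum_{\mathbf i}q_{\mathbf i}\Phi_{\mathbf i}$. Here $\Phi_{\mathbf i}$ ranges over products of Bell states, and $q_{\mathbf i}$ is the product distribution.

Conjugation by $\overline W\otimes W$, for a product $W$ of Heisenberg–Weyl operators, preserves feasibility and the objective in Eq. (12). After averaging over $W$, the states in Eq. (6) are maximally mixed, and we may write $P=d^{-n}\sum x_{\mathbf i}\Phi_{\mathbf i}$ and $Q=d^{-n}\sum y_{\mathbf i}\Phi_{\mathbf i}$. The program becomes

$$\max\Big\{\sum q_{\mathbf i}x_{\mathbf i}:\ 0\leq x_{\mathbf i},y_{\mathbf i}\leq1,\ \ 2^{nr}\sum x_{\mathbf i}\leq\sum y_{\mathbf i},\ \ \sum q_{\mathbf i}y_{\mathbf i}\leq2^{-nu}\Big\}.$$

There are polynomially many types. A type $t$ contains $2^{nH(t)+o(n)}$ sequences, each of probability $2^{-n(H(t)+D(t\|q))}$. Restricting $x$ and $y$ each to one type therefore costs only a polynomial factor. The largest possible $\sum y_{\mathbf i}$ is thus $2^{n\beta+o(n)}$, where

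$$\beta=\max_{t'}\min\{H(t'),\ H(t')+D(t'\|q)-u\}.$$

Optimising $x$ in the same way and using Eq. (22), we find

$$\Xi(r,u)=\max_t\min\{-D(t\|q),\ \beta-r-H(t)-D(t\|q)\}.$$

Substituting this into Eq. (21) gives Eq. (28). ∎

## References

1. K. Ji, B. Regula, and M. M. Wilde, Postselected communication over quantum channels, *Int. J. Quantum Inf.* **22**, 2440012 (2024); arXiv:2308.02583.
2. C. H. Bennett, P. W. Shor, J. A. Smolin, and A. V. Thapliyal, Entanglement-assisted capacity of a quantum channel and the reverse Shannon theorem, *IEEE Trans. Inf. Theory* **48**, 2637 (2002).
3. D. Leung and W. Matthews, On the power of PPT-preserving and non-signalling codes, *IEEE Trans. Inf. Theory* **61**, 4486 (2015).
4. B. Regula, L. Lami, and M. M. Wilde, Postselected quantum hypothesis testing, *IEEE Trans. Inf. Theory* **70**, 3453 (2024).
5. M. K. Gupta and M. M. Wilde, Multiplicativity of completely bounded p-norms implies a strong converse for entanglement-assisted capacity, *Commun. Math. Phys.* **334**, 867 (2015).
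6. K. Li and Y. Yao, Strong converse exponent for entanglement-assisted communication, arXiv:2209.00555.
7. A. Oufkir and M. Berta, Quantum channel coding: Approximation algorithms and strong converse exponents, arXiv:2410.21124.
8. K. Ji and B. Regula, Beyond Hoeffding and Chernoff: Trading conclusiveness for advantages in quantum hypothesis testing, arXiv:2510.07601.
9. F. Girardi, A. Oufkir, B. Regula, M. Tomamichel, M. Berta, and L. Lami, Quantum umlaut information, arXiv:2503.21479.
10. E. A. Poletsky, Plurisubharmonic functions as solutions of variational problems, *Proc. Sympos. Pure Math.* **52**, Part 1, 163 (1991).
11. T. Ohsawa and K. Takegoshi, On the extension of $L^2$ holomorphic functions, *Math. Z.* **195**, 197 (1987).
12. S. Finski, Submultiplicative norms and filtrations on section rings, arXiv:2210.03039.
13. R. Takagi, K. Wang, and M. Hayashi, Application of the resource theory of channels to communication scenarios, *Phys. Rev. Lett.* **124**, 120502 (2020).
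14. G. D. Forney, Exponential error bounds for erasure, list, and decision feedback schemes, *IEEE Trans. Inf. Theory* **14**, 206 (1968).
15. K. Ji, S. Lloyd, and M. M. Wilde, Retrocausal capacity of a quantum channel: Communicating through noisy closed timelike curves, arXiv:2509.08965.
16. X. Wang, W. Xie, and R. Duan, Semidefinite programming strong converse bounds for classical capacity, *IEEE Trans. Inf. Theory* **64**, 640 (2018).
17. G. Chiribella, G. M. D'Ariano, and P. Perinotti, Theoretical framework for quantum networks, *Phys. Rev. A* **80**, 022339 (2009).
18. J. Watrous, Semidefinite programs for completely bounded norms, *Theory Comput.* **5**, 217 (2009).
19. M. Christandl, R. König, and R. Renner, Postselection technique for quantum channels with applications to quantum cryptography, *Phys. Rev. Lett.* **102**, 020504 (2009).
20. P. Faist and S. Khatri, Maximum channel entropy principle and microcanonical channels, arXiv:2508.03994.
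21. J.-B. Bost, Germs of analytic varieties in algebraic varieties: canonical metrics and arithmetic algebraization theorems, in *Geometric Aspects of Dwork Theory* (de Gruyter, 2004).
22. R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, *Proc. Amer. Math. Soc.* **17**, 413 (1966).
23. M. Gao, Z. Ji, and C. Liu, Quantum channel Stein's lemma with an exponential strong converse, arXiv:2609.27196.
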